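# ANY NUMBER OF HEADS IN POLYNOMIAL TIME: LEARNING FIXED-QUERY ATTENTION FROM LONG GAUSSIAN CONTEXTS THROUGH THE SOFTMAX DENOMINATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One softmax head on Gaussian tokens is easy to learn because its value direction unlocks its key. With many heads the values can cancel, and this mechanism is lost. We show that at long contexts the layer stays learnable for a different reason. Consider the fixed-query layer $f(X)=\sum_h\sum_i\mathrm{softmax}(Xw_h)_i\langle u_h,x_i\rangle$ on $L$ standard Gaussian tokens in $\mathbb R^d$, with $\|w_h\|\le\beta$ and $\sum_h\|u_h\|\le1$. The number of heads is arbitrary. Nothing is assumed about their independence, separation, signs or key–value angles. If $\beta\ge1$ and $L\ge(e^{\beta^2}/\varepsilon)^C$ for an absolute constant $C$, we learn $f$ from $dL^C$ noisy random examples in time $d^3L^C$. The mean squared error is $\varepsilon^2/L$, where $1/L$ is the scale of the variance of $f$. On the same class, correlational queries can cost $d^{\Omega(\log d)}$ when $L=\mathrm{poly}(d)$, even with the value direction known. The mechanism is the softmax denominator, which couples the tokens. We prove that squared-label correlations with three tokens approximate positive semidefinite matrices that dominate the layer's signed moment tensors. For separated heads with equal key norms, each with a non-negligible value orthogonal to its own key, and at sufficiently long contexts, the method also recovers every head, even when heads outnumber dimensions.

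## 1 INTRODUCTION

Learning an index model with correlations is governed by the information exponent (Ben Arous et al., 2021). Learning it with transformed labels is governed by the generative exponent (Damian et al., 2024; 2025). Anonymous (2026) studies both for one softmax head. There the key is invisible to correlations with the key scores, but two methods find it at a nearly linear sample size: gradient descent, once it has acquired the value, and a spectral step on the squared label.

That work extends the spectral step to heads in mutually orthogonal subspaces. It asks whether heads that share a subspace can make the squared-label signal cancel, and it leaves the recovery of individual heads open. Behind both questions is a larger one: *is a multi-head layer efficiently learnable however its heads are coupled?* For one-hidden-layer networks, cancellation between units is the main obstacle. The known fully polynomial algorithms for arbitrary hidden directions need positive, or almost all positive, output weights. In attention the signs are carried by the value vectors and are unrestricted.

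**Result.** We answer the question for fixed queries, Gaussian tokens and long contexts. Let the keys have norm at most $\beta\ge1$, and let the value norms sum to at most one. If $L\ge(e^{\beta^2}/\varepsilon)^C$, one algorithm learns every such layer with

$$\mathbb E(\hat f-f)^2\le\varepsilon^2/L,\qquad \text{samples } dL^C,\qquad \text{time } d^3L^C$$

(Theorem 4). The number of heads appears in none of these bounds. For comparison, a single head with a unit value orthogonal to its key has variance about $e^{\beta^2}/L$ in this regime.

**The size of the gap.** Take $\beta^2=O(\log d)$, $\varepsilon=1/\mathrm{poly}(d)$ and $L$ a large enough polynomial in $d$. Polynomial regression then needs degree $O(\log d)$ and time $d^{O(\log d)}$. No correlational method improves on that exponent by more than a constant factor (Theorem 1), whereas our algorithm runs in time $\mathrm{poly}(d)$. The agreement between gradient methods and label squaring that holds for one head therefore fails for coupled heads, at least for gradients of limited precision.

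**Organisation.** Section 2 defines the layer and its moment tensors. Section 3 gives the correlational lower bound. Section 4 computes the effect of the denominator on the squared label, and Section 5 extracts a positive semidefinite matrix from it. Section 6 gives the algorithms. Proofs are in Appendix A.

**Contributions.**

1. A *three-token identity* (Theorem 2). At long contexts, the squared label estimates matrices that dominate the flattenings of all higher moment tensors, whatever their signs.
2. A polynomial-time learner with sample size linear in $d$, under the norm and length conditions above and no condition on the geometry of the heads (Theorems 3 and 4).
3. Recovery of individual heads under a separation condition, without linear independence (Theorem 5).
4. A superpolynomial correlational lower bound inside the class that we learn (Theorem 1).

**Related work.** *Learning attention.* Chen & Li (2024) learn $H$ nondegenerate self-attention heads from random Boolean examples in time $(dL)^{O(H^3)}$, and prove hardness in the worst case with two tokens. Their heads depend on a random query and ours do not, so neither result contains the other. Yau et al. (2024) treat linear attention. Bhattamishra et al. (2026) and Kim & Kim (2026) learn softmax attention from chosen inputs. To our knowledge, no earlier algorithm learns a softmax layer with an unrestricted number of arbitrary heads from random examples in polynomial time.

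*Implicit moments.* Liu & Li (2022) and Diakonikolas & Kane (2024) estimate tensors $\sum_hc_hw_h^{\otimes k}$ of logarithmic order in polynomial time, provided $c_h\ge0$. This line has produced polynomial-time learners for positive ReLU networks (Diakonikolas et al., 2026; Zheng, 2026), since extended to a few negative weights (arXiv:2612.46329). We borrow its nested subspaces and its complex Hermite estimators. Nested compression itself goes back to tensor trains (Oseledets, 2011) and to tomography from reduced density matrices (Cramer et al., 2010). What is new here is a substitute for positive coefficients.

*Label squaring.* Nonlinear functions of the label were used to learn polynomials by Andoni et al. (2014) and Chen & Meka (2020). Our use of several tokens from one context resembles the use of several examples from one task by Kong et al. (2020).

## 2 SETUP AND THE SOFTMAX LAYER

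**Definition 1 (Fixed-query layer).** *Let $\beta\ge1$, and let $w_h,u_h\in\mathbb R^d$, $h\in[H]$, satisfy $\|w_h\|\le\beta$ and $\sum_h\|u_h\|\le1$. For $X=(x_1,\dots,x_L)$ with independent $\mathcal N(0,I_d)$ tokens, set*

$$f(X)=\sum_{h=1}^H\sum_{i=1}^L\frac{e^{\langle w_h,x_i\rangle}}{\sum_je^{\langle w_h,x_j\rangle}}\langle u_h,x_i\rangle .$$

*An example is $(X,y)$ with $y=f(X)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $0\le\sigma\le1$.*

A layer with scores $x_i^\top W_hq$ and a fixed query $q$ has this form, with $w_h=W_hq$. A layer with $H$ unit values fits after division by $H$. The learner knows $\beta$. Running times count real arithmetic operations, with standard matrix decompositions at cubic cost.

The letter $C$ denotes absolute constants that may change between occurrences. For tensors, $\|\cdot\|$ is the Frobenius norm. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. The flattening of an order-$k$ tensor $T$ into a $d^m\times d^{k-m}$ matrix is $T^{[m]}$. The Hermite tensors are $\mathrm{He}_k(x)=\mathbb E_\gamma(x+\mathrm i\gamma)^{\otimes k}$, where $\gamma\sim\mathcal N(0,I_d)$.

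All heads are encoded in one linear functional on functions of the key. Define

$$\Lambda\varphi=\sum_h\langle u_h,\nabla\varphi(w_h)\rangle,\qquad e_w(x)=e^{\langle w,x\rangle-\|w\|^2/2},\qquad Z_w=\frac1L\sum_ie_w(x_i),\qquad \zeta_w=Z_w-1 .$$

Softmax is the gradient of log-sum-exp, so

$$f=f_0+\Lambda[\log Z_w],\qquad f_0=\sum_h\langle u_h,w_h\rangle .$$

Let $f_r=f_0+\Lambda\big[\sum_{j=1}^r(-1)^{j-1}\zeta_w^j/j\big]$. In particular $f_1=f_0+\frac1L\sum_ig(x_i)$, where

$$g(x)=\Lambda[e_w(x)]=\sum_{k\ge1}\frac{\langle T_k,\mathrm{He}_k(x)\rangle}{\sqrt{k!}},\qquad T_k=\frac{\Lambda[w^{\otimes k}]}{\sqrt{k!}} .$$

We call the symmetric tensors $T_k$ the *moment tensors* of the layer. They satisfy $\|g\|_2^2=\sum_k\|T_k\|^2$.

**Lemma 1 (Expansion and size of the moments).**
*(a) For fixed $r\ge0$ and $q\ge2$, $\|f-f_r\|_q\le e^{C_{r,q}\beta^2}L^{-(r+1)/2}$.*
*(b) Every flattening of $T_k$ has nuclear norm at most $e^{2\beta^2}$, and $\sum_k2^k\|T_k\|^2\le e^{8\beta^2}$.*

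*See proof in Appendix A.*

It therefore suffices to learn $T_k$ for $k=O(\beta^2+\log(1/\varepsilon))$. These tensors have superpolynomially many entries, and any of them may vanish while later ones are large.

## 3 CANCELLING HEADS ARE CORRELATIONALLY INVISIBLE

A *correlational query of tolerance $\tau$* is a function $\phi$ with $\|\phi(X)\|_2\le1$. It is answered by any number within $\tau$ of $\mathbb E[y\,\phi(X)]$.

**Theorem 1 (Correlational lower bound).** *Let $1\le k<d$ and $L\ge e^{Ck}$. There is a family of layers as in Definition 1, with $2^k$ heads and $\beta=\sqrt k$, in which all values are parallel to one known direction and all keys are orthogonal to it, such that the following holds. If an algorithm makes $q$ correlational queries of tolerance $\tau$ and attains mean squared error at most $1/(16L)$ with probability at least $1/2$ on each member, then*

$$q/\tau^2\ \ge\ \tfrac12\binom{d-1}{k}-1 .$$

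*See proof in Appendix A.*

The construction adapts the sign-symmetric networks of Goel et al. (2020). Taking $k=\lceil\log d\rceil$ gives the bound $d^{\Omega(\log d)}$ with $H$ and $L$ polynomial in $d$.

**Remark 1 (What this says about gradient descent).** The population gradient of the square loss depends on the teacher only through correlational queries. The bound thus covers gradient descent on any student when these correlations are known only to tolerance $\tau$. It does not cover SGD in exact arithmetic.

## 4 THE DENOMINATOR COUPLES THE TOKENS

Each context rescales head $h$ by the random factor $1/Z_{w_h}$, and all its tokens see the same factors. Intuitively, heads that cancel on average then fail to cancel within a context. To measure this, we shift three tokens and record the variance:

$$V(\theta_1,\theta_2,\theta_3)=\mathrm{Var}\,f(x_1+\theta_1,\ x_2+\theta_2,\ x_3+\theta_3,\ x_4,\dots,x_L).$$

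For a word $\pi\in[3]^p$ with $p\ge1$, let $D^\pi$ denote $\nabla_{\theta_{\pi(1)}}\otimes\dots\otimes\nabla_{\theta_{\pi(p)}}$ evaluated at $\theta=0$. Let $\nu=\nu(\pi)$ be the number of distinct letters of $\pi$. The derivatives of $V$ are squared-label correlations, so no chosen inputs are needed.

**Lemma 2 (Rank-one estimators).** *Take independent examples $(X,y),(X',y')$ and independent $\gamma_j\sim\mathcal N(0,I_d)$. Put $z_j=x_j+x_j'+\mathrm i\sqrt2\,\gamma_j$ and $z^\pi=z_{\pi(1)}\otimes\dots\otimes z_{\pi(p)}$. Then*

$$D^\pi V=\tfrac12\,\mathbb E\big[(y-y')^2\,\mathrm{Re}\,z^\pi\big].$$

*The same holds with $f$ replaced by any $f_r$. For every real unit tensor $S$, $\|\langle S,\mathrm{Re}\,z^\pi\rangle\|_4\le C^p\sqrt{p!}$.*

*See proof in Appendix A.*

For a function $\varphi(w,w')$ of two keys, define

$$\mathcal B[\varphi]=(\Lambda\otimes\Lambda)\big[(e^{\langle w,w'\rangle}-1)\,\varphi(w,w')\big].$$

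This is unchanged if the two arguments of $\varphi$ are exchanged. Put $E_j=e^{\langle w,\theta_j\rangle}$ and $E_j'=e^{\langle w',\theta_j\rangle}$. Let $N_\nu$ be $(-1)^{\nu-1}$ times the coefficient of $t_1\cdots t_\nu$ in

$$\frac{1+\sum_jt_jE_jE_j'}{(1+\sum_jt_jE_j)(1+\sum_jt_jE_j')} .$$

Expanding gives

$$N_1=E_1E_1'-E_1-E_1',$$

$$N_2=E_1E_1'(E_2+E_2')+E_2E_2'(E_1+E_1')-2E_1E_2-2E_1'E_2'-E_1E_2'-E_1'E_2 .$$

The function $N:=N_3$ equals $\sum_\lambda c_\lambda\exp\big(\sum_j\langle\lambda_j,\theta_j\rangle\big)$, with the following coefficients, where $s=w+w'$.

| $(\lambda_1,\lambda_2,\lambda_3)$, in each distinct order | $c_\lambda$ |
|---|---|
| $(w,w',s)$ | $1$ |
| $(w,w,s)$, $(w',w',s)$ | $2$ |
| $(w,w,w')$, $(w',w',w)$ | $-2$ |
| $(w,w,w)$, $(w',w',w')$ | $-6$ |

Substitution gives

$$N(\theta_1,\theta_2,0)=3N_2,\qquad N(\theta_1,0,0)=6N_1. \tag{1}$$

**Lemma 3 (Leading term of the squared label).** *Let $L\ge3$ and $\ell_\pi=(-1)^{\nu-1}\frac{6}{\nu!}L^{\nu+1}$. For every $\pi\in[3]^p$,*

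$$\big\|\ell_\pi D^\pi V-\mathcal B[D^\pi N]\big\|\le C^p\sqrt{p!}\;e^{C\beta^2}/L .$$

*See proof in Appendix A.*

**Remark 2 (The signal comes from the denominator).** Replacing each softmax denominator by its mean gives a sum of single-token functions. Its variance is then additive over tokens, so $D^\pi V=0$ whenever $\nu\ge2$. The two-token and three-token statistics below exist only because softmax is normalised.

## 5 THREE TOKENS EXPOSE A POSITIVE SEMIDEFINITE MATRIX

The matrix we want is $\Gamma_m=\frac1{m!}\mathcal B\big[w^{\otimes m}(w'^{\otimes m})^\top\big]$. Expanding $e^{\langle w,w'\rangle}-1$ shows that

$$\Gamma_m=\sum_{k>m}\binom km\,T_k^{[m]}\,T_k^{[m]\top}. \tag{2}$$

Every summand is positive semidefinite, so nothing cancels in (2). The top eigenspace of $\Gamma_m$ captures the first $m$ indices of all higher moment tensors at once.

The difficulty is that $D^\pi N$ mixes $w^{\otimes m}\otimes w'^{\otimes m}$ with tensors in which $w$ and $w'$ occupy other positions. Those terms have no sign and are of the same order. The next theorem removes them.

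**Theorem 2 (Three-token identity).** *For every $m\ge1$ there are numbers $\alpha_\pi$, $\pi\in[3]^{2m}$, that depend only on $m$, are computable in time $C^m$, and satisfy $\sum_\pi|\alpha_\pi|\le20m$ and*

$$m!\,\Gamma_m=\sum_\pi\alpha_\pi\,\mathcal B[D^\pi N].$$

*Consequently, for every layer of Definition 1 with $L\ge3$, the statistic*

$$Y_m=\frac{(y-y')^2}{2\,m!}\sum_\pi\alpha_\pi\ell_\pi\,\mathrm{Re}\,z^\pi \qquad\text{satisfies}\qquad \boxed{\ \|\mathbb EY_m-\Gamma_m\|\le C^me^{C\beta^2}/L\ }.$$

*See proof in Appendix A.*

**Remark 3 (No coupling cancels the degree-two signal at leading order).** For $m=1$, with $\bar x=x_1+x_1'$, the theorem reads

$$\tfrac{L^2}{4}\,\mathbb E\big[(y-y')^2(\bar x\bar x^\top-2I)\big]=\mathrm{Cov}(\nabla g)+O(e^{C\beta^2}/L). \tag{3}$$

Any direction along which $g$ is appreciably nonlinear, at whatever Hermite degree, is therefore visible to the squared label at degree two. This is a quantitative, long-context answer to the coupling question of Anonymous (2026). It does not determine the exact generative exponent at a fixed short context.

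## 6 ALGORITHMIC CONSEQUENCES

Given $K\ge2$ and $\delta\in(0,1)$, set $\eta=\frac13(\delta/2K)^4e^{-4\beta^2}$. For $m=1,\dots,K$, using fresh examples each time, do the following.

1. Let $\Psi_1=I_d$, and $\Psi_m=\Phi_{m-1}\otimes\Phi_1$ for $m\ge2$.
2. Form a symmetric estimate $\widehat G_m$ of $G_m=\Psi_m\Gamma_m\Psi_m^\top$ by averaging copies of $\Psi_mY_m\Psi_m^\top$. For $m=1$, average the matrix in (3), with $(y-y')^2$ truncated at $L^4$.
3. Let the columns of $U_m$ be the orthonormal eigenvectors of $\widehat G_m$ with eigenvalue above $2\eta$. Set $\Phi_m=U_m^\top\Psi_m$.

Only the matrices $U_m$ are stored. The map $\Phi_m$ is applied to a rank-one tensor through the recursion

$$\Phi_m(v_1\otimes\dots\otimes v_m)=U_m^\top\big(\Phi_{m-1}(v_1\otimes\dots\otimes v_{m-1})\otimes\Phi_1v_m\big). \tag{4}$$

**Theorem 3 (Compression of signed moments).** *Suppose $L\ge(2^Ke^{\beta^2}/\delta)^C$. The procedure uses $dL^C$ examples and time $d^3L^C$. With probability at least $0.99$, each $\Phi_m$ has at most $L$ rows, which are orthonormal, and*

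$$\big\|(I-\Phi_m^\top\Phi_m)\,T_k^{[m]}\big\|\le\delta\qquad\text{for all }m\le K,\ k>m .$$

*See proof in Appendix A.*

Once the subspaces are known, the raw label supplies the coordinates.

**Lemma 4 (Compressed coordinates).** *Under the same hypothesis, let $k\le K$, and let $\Psi$ be a fixed matrix with $d^k$ columns and at most $dL^2$ rows, which are orthonormal. The average of $L\,y\,\Psi\,\mathrm{Re}(x_1+\mathrm i\gamma)^{\otimes k}/\sqrt{k!}$ over $dL^8$ examples is within $\delta$ of $\Psi T_k$ with probability at least $1-1/L$.*

*See proof in Appendix A.*

**Theorem 4 (Learning any number of heads).** *There is an absolute constant $C$ and an algorithm with the following guarantee. Let $\varepsilon\in(0,\frac12]$, and let $f$ be any layer of Definition 1 with $L\ge(e^{\beta^2}/\varepsilon)^C$. From $dL^C$ examples and in time $d^3L^C$, the algorithm outputs a predictor $\hat f$ that can be evaluated in time $dL^C$. With probability at least $0.9$,*

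$$\mathbb E_X\big(\hat f(X)-f(X)\big)^2\le\varepsilon^2/L .$$

*See proof in Appendix A.*

The factor $d$ in the sample size is necessary, since one head with $w=0$ is a linear regression in $d$ dimensions. With $\varepsilon=\frac14$ and $L\ge e^{Ck}$, the theorem learns the family of Theorem 1.

The heads themselves are not identifiable in this generality, since two of them may coincide. Separated heads can be recovered.

**Theorem 5 (Recovering individual heads).** *In Definition 1, suppose that for some known $\varepsilon,\Delta\in(0,\frac12]$,*

$$\|w_h\|=\beta,\qquad u_h\perp w_h,\qquad\|u_h\|\ge\varepsilon,\qquad|\langle w_h,w_{h'}\rangle|\le(1-\Delta)\beta^2\quad(h\ne h').$$

*Put $m=\lceil C_0\Delta^{-1}\log(2/(\Delta\varepsilon))\rceil$ for a large absolute constant $C_0$, and $R=e^{\beta^2}(2+m/\beta^2)^m$. If $L\ge R^C$, then $dL^C$ examples and time $d^3L^C$ suffice to find $H$ and all pairs $(w_h,u_h)$, up to order and to Euclidean error $\varepsilon^2$, with probability at least $0.9$.*

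*See proof in Appendix A.*

For constant $\Delta$ and $\beta^2=\Theta(\log(1/\varepsilon))$, we have $R=\mathrm{poly}(1/\varepsilon)$. For example, $H=d^{10}$ such heads with values of norm $1/H$ and $\beta^2=\log d$ are recovered in polynomial time from contexts of polynomial length.

## 7 DISCUSSION

At long contexts a softmax layer is close to a pooled one-hidden-layer network with signed weights, and correlational learning is superpolynomially hard. The normalisation adds a small correction. That correction can be ignored for prediction, but its trace in the squared label yields the matrices $\Gamma_m$, and these reduce learning to a sequence of eigenvalue problems of polynomial size.

**Limitations.** Queries are fixed and tokens are isotropic Gaussians. The length condition forces $\beta^2\le c\log L$, so attention is spread over many tokens and hard selection is excluded. At a given $L$, the guarantee reaches $\varepsilon=e^{\beta^2}L^{-c}$ and no further. The exponent $C$ is large and we have not optimised it. The predictor of Theorem 4 is a pooled polynomial and not an attention layer. Finally, Remark 2 shows that our method needs the denominator; we do not prove that the unnormalised model is hard for all algorithms.

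## REPRODUCIBILITY STATEMENT

All results are analytic, and no experiments were run. The standard inequalities we use are stated where they are applied in Appendix A.

## A DEFERRED PROOFS

Since $\beta\ge1$, absolute constants can be absorbed into $e^{C\beta^2}$. We also use $t^k/\sqrt{k!}\le e^{t^2/2}$ for $t\ge0$.

**Proof of Lemma 1.** (a) For a unit vector $u$ and $\|w\|\le\beta$,

$$\partial_u\Big[\log Z_w-\sum_{j=1}^r(-1)^{j-1}\zeta_w^j/j\Big]=\frac{(-\zeta_w)^r\,\partial_u\zeta_w}{Z_w}.$$

The variables $\zeta_w$ and $\partial_u\zeta_w$ are averages of $L$ independent copies of the centred variables $e_w(x)-1$ and $\langle u,x-w\rangle e_w(x)$. For fixed $a\ge2$, these have $L^a$ norms at most $e^{C_a\beta^2}$. By the Marcinkiewicz–Zygmund inequality, averaging $L$ centred independent copies multiplies an $L^a$ norm by at most $C_aL^{-1/2}$.

By convexity, $1/Z_w\le\frac1L\sum_i1/e_w(x_i)$, so $\|1/Z_w\|_a\le e^{C_a\beta^2}$. Apply Hölder's inequality and sum over heads, using $\sum_h\|u_h\|\le1$.

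(b) Head $h$ contributes to $\Lambda[w^{\otimes k}]$ a sum of $k$ rank-one tensors, each of norm at most $\|u_h\|\beta^{k-1}$. So $\|T_k\|$ and the nuclear norm of each flattening are at most $k\beta^{k-1}/\sqrt{k!}\le(2\beta)^k/\sqrt{k!}$. Both claims follow. ∎

**Proof of Theorem 1.** Let $\mathbf e_j$ be the standard basis. For a $k$-subset $S\subset[d-1]$, the layer $f^S$ has one head for each $\varsigma\in\{\pm1\}^S$:

$$w_\varsigma=\sum_{j\in S}\varsigma_j\mathbf e_j,\qquad u_\varsigma=2^{-k}\Big(\prod_{j\in S}\varsigma_j\Big)\mathbf e_d .$$

Negating a coordinate $j<d$ in all tokens negates $f^S$ if $j\in S$, and fixes it otherwise. The functions $f^S$ are therefore orthogonal.

Given the key scores, each head is a convex combination of independent Gaussian values, so $\|f^S\|_2\le1$. In the other direction, $f_0=0$ and

$$g(x)=x^{(d)}\prod_{j\in S}e^{-1/2}\sinh x^{(j)},\qquad\|g\|_2^2=(\sinh1)^k\ge1 .$$

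Lemma 1(a) gives $\|f^S\|_2\ge1/(2\sqrt L)$. Distinct members are thus more than $1/(2\sqrt L)$ apart, and no predictor succeeds on two of them.

Let the oracle answer $0$ whenever that is allowed. Fix the algorithm's randomness and consider the run in which every answer is $0$. By Bessel's inequality, each query in this run has correlation above $\tau$ with at most $\tau^{-2}$ members. On all but $q/\tau^2$ members the algorithm therefore follows this run, and its output succeeds on at most one of them. The success probability, averaged over $S$, is at most $(q/\tau^2+1)/\binom{d-1}k$. ∎

**Proof of Lemma 2.** A variance is half the mean squared difference of two independent copies. A Gaussian change of measure then gives

$$V(\theta)=\tfrac12\,\mathbb E\Big[(f(X)-f(X'))^2\prod_{j\le3}e_{\theta_j}(x_j)\,e_{\theta_j}(x_j')\Big].$$

Moreover $e_{\theta_j}(x_j)e_{\theta_j}(x_j')=\mathbb E_{\gamma_j}e^{\langle\theta_j,z_j\rangle}$. Differentiate at $\theta=0$, which is allowed because $f$ and $f_r$ have all moments. The label noise contributes $\sigma^2\,\mathbb Ez^\pi=0$.

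The $z_j$ are independent complex Gaussians with $\mathbb Ez_jz_j^\top=0$ and $\mathbb Ez_jz_j^*=4I$. By Wick's formula, $\mathbb E|\langle S,z^\pi\rangle|^2$ is $4^p$ times a sum of at most $p!$ inner products between $S$ and index permutations of $S$. Hence

$$\|\langle S,z^\pi\rangle\|_2\le2^p\sqrt{p!}. \tag{5}$$

Gaussian hypercontractivity states that $\|P\|_4\le3^{p/2}\|P\|_2$ for real polynomials $P$ of degree $p$. This gives the last claim. ∎

**Proof of Lemma 3.** Both $V$ and $N$ are symmetric in the three tokens, so assume that $\pi$ uses the letters $1,\dots,\nu$.

*Step 1: truncate the logarithm.* Let $V_9$ be defined from $f_9$ as $V$ is from $f$. Apply Lemma 2 to both, and use Cauchy–Schwarz with (5). This gives

$$\|D^\pi(V-V_9)\|\le C\,2^p\sqrt{p!}\;\|f-f_9\|_4\big(\|f-f_0\|_4+\|f_9-f_0\|_4\big)\le 2^p\sqrt{p!}\;e^{C\beta^2}L^{-5}.$$

Since $|\ell_\pi|\le6L^4$, this error is within the claimed bound. It remains to treat

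$$V_9=(\Lambda\otimes\Lambda)\sum_{r,r'=1}^9\frac{(-1)^{r+r'}}{rr'}\,\mathrm{Cov}_\theta\big(\zeta_w^r,\zeta_{w'}^{r'}\big),$$

where the subscript $\theta$ refers to the shifted tokens.

*Step 2: expand in cumulants.* Let $\kappa_{a,b}$ be the joint cumulant of $a$ copies of $\zeta_w$ and $b$ copies of $\zeta_{w'}$ under the shift. Let $c_{a,b}$ be the corresponding cumulant of $e_w(x)$ and $e_{w'}(x)$ for one unshifted token. In particular $c_{1,1}=e^{\langle w,w'\rangle}-1$.

Shifting token $j$ multiplies $e_w(x_j)$ by $E_j$. Put $Q_{a,b}=\sum_{j\le3}(E_j^aE_j'^{\,b}-1)$. Cumulants are multilinear and add over independent tokens, so

$$\kappa_{1,0}=\frac{Q_{1,0}}L,\qquad\kappa_{0,1}=\frac{Q_{0,1}}L,\qquad\kappa_{a,b}=\frac{c_{a,b}}{L^{a+b-1}}\Big(1+\frac{Q_{a,b}}L\Big)\quad(a+b\ge2).$$

By the moment–cumulant formula, $\mathrm{Cov}_\theta(\zeta_w^r,\zeta_{w'}^{r'})$ is a sum of products of these cumulants. The sum runs over the partitions of the $r+r'$ factors in which some block contains factors of both kinds.

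Multiplying out leaves a bounded number of terms of the form

$$\text{constant}\times L^{-n-t}\times(\text{a product of }c\text{'s})\times(\text{a product of }t\text{ factors }Q),$$

where $n=\sum_{\text{blocks}}(\text{size}-1)\ge1$. A product of $t$ factors $Q$ is a sum of functions that each depend on at most $t$ of the $\theta_j$. So $D^\pi$ annihilates it unless $t\ge\nu$. The leading terms therefore have $n=1$ and $t=\nu$, and every other surviving term carries a factor of at most $L^{-\nu-2}$.

*Step 3: the leading terms.* A partition with $n=1$ consists of one mixed pair and singletons. There are $rr'$ such partitions. Summing over $r$ and $r'$ shows that the leading terms form the part of degree $\nu$, in the $Q$'s, of the formal series

$$\frac{c_{1,1}}L\cdot\frac{1+Q_{1,1}/L}{(1+Q_{1,0}/L)(1+Q_{0,1}/L)} .$$

The restriction $r,r'\le9$ does not affect this part, because $\nu\le3$.

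In a product of $\nu$ factors $Q$, the operator $D^\pi$ sees only the terms in which each of the tokens $1,\dots,\nu$ occurs exactly once. In those terms the constants $-1$ may be dropped, since each of these tokens is differentiated. The leading contribution to $D^\pi V_9$ is thus $(-1)^{\nu-1}L^{-\nu-1}\mathcal B[D^\pi N_\nu]$. By (1), $D^\pi N=\frac6{\nu!}D^\pi N_\nu$.

*Step 4: the other terms.* Each $c_{a,b}$ is a polynomial in the moments

$$\mathbb E\,e_w^ie_{w'}^j=\exp\tfrac12\big(\|iw+jw'\|^2-i\|w\|^2-j\|w'\|^2\big).$$

After $D^\pi$ is applied, the remainder is therefore $O(L^{-\nu-2})$ times a bounded number of expressions

$$(\Lambda\otimes\Lambda)\Big[e^{q(w,w')}\bigotimes_{l=1}^p(a_lw+b_lw')\Big].$$

Here $0\le a_l,b_l\le9$, and $q$ is a combination of $\|w\|^2$, $\|w'\|^2$ and $\langle w,w'\rangle$ with bounded coefficients. The functional $\Lambda\otimes\Lambda$ takes one derivative in each key, with total weight at most one. By the product rule, each expression has norm at most $e^{C\beta^2}(C\beta)^p\le e^{C'\beta^2}\sqrt{p!}$. Multiplying by $\ell_\pi$ finishes the proof. ∎

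**Proof of Theorem 2.** Let $p=2m$. For $A\subset[p]$, let $\mathbf w^A$ be the rank-one tensor with $w$ in the positions of $A$ and $w'$ in the others. Put $\Theta_A=\mathcal B[\mathbf w^A]$. Then $\Theta_A=\Theta_{A^c}$ and $\Theta_{[m]}=m!\,\Gamma_m$. Say that a tensor has *cost* at most $c$ if it equals $\sum_\pi\alpha_\pi\mathcal B[D^\pi N]$ with $\sum|\alpha_\pi|\le c$. All coefficients below are explicit and independent of the layer.

*Step 1: an anchor.* For the constant word $\mathbf 1$, equation (1) gives

$$\tfrac16D^{\mathbf 1}N=(w+w')^{\otimes p}-w^{\otimes p}-w'^{\otimes p}=\sum_{A\ne\emptyset,[p]}\mathbf w^A .$$

For $m=1$ this yields $\Theta_{\{1\}}=\frac1{12}\mathcal B[D^{\mathbf 1}N]$, as required.

Now let $m\ge2$. For a two-element set $B\subset[p]$, let $\pi_B$ be the word equal to $1$ on $B$ and $2$ elsewhere. Say that $A$ *splits* a set if it contains some but not all of its elements. Read off the coefficient of $\mathbf w^A$ in $\frac13D^{\pi_B}N=D^{\pi_B}N_2$:

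- it is $2-2=0$ if $A$ is $\emptyset$ or $[p]$;
- it is $2-1=1$ if $A$ is $B$ or $B^c$;
- it is $1$ if $A$ splits exactly one of $B$ and $B^c$;
- it is $0$ if $A$ splits both.

Let $\mathcal C_B$ be the family of sets that split both. Subtracting the two identities shows that

$$\Sigma_B:=\sum_{A\in\mathcal C_B}\Theta_A\quad\text{has cost at most }\tfrac12 .$$

The family $\mathcal C_B$ is nonempty, and its members satisfy $2\le|A|\le p-2$.

For $m=2$ we have $\Sigma_{\{1,2\}}=2\Theta_{\{1,3\}}+2\Theta_{\{1,4\}}$, and similarly for $B=\{1,3\}$ and $B=\{1,4\}$. Hence $4\Theta_{\{1,2\}}=\Sigma_{\{1,3\}}+\Sigma_{\{1,4\}}-\Sigma_{\{1,2\}}$, which settles this case.

*Step 2: moving one index.* Let $[p]=A\sqcup A'\sqcup\{a\}$ with $|A|,|A'|\ge2$. We claim that $\Theta_{A\cup\{a\}}-\Theta_A$ has cost at most $9$.

In each position, apply an operator $\sum_jb_j\nabla_{\theta_j}$ with $b\in\mathbb R^3$. On the term of $N$ indexed by $\lambda$, it produces the vector $\sum_jb_j\lambda_j$ in that position. Choose the vectors $b$ as follows.

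| Position | $b$ | Result on $\lambda=(w,w',s)$ |
|---|---|---|
| $a$ | $(1,-1,0)$ | $w-w'$ |
| first element of $A$ | $(0,-1,1)$ | $w$ |
| second element of $A$ | $\frac12(1,-1,1)$ | $w$ |
| rest of $A$ | $(1,0,0)$ | $w$ |
| first element of $A'$ | $(-1,0,1)$ | $w'$ |
| second element of $A'$ | $\frac12(-1,1,1)$ | $w'$ |
| rest of $A'$ | $(0,1,0)$ | $w'$ |

The three vectors $(1,-1,0)$, $(0,-1,1)$ and $(-1,0,1)$ annihilate every $\lambda$ with a repeated entry. This leaves the six orderings of $(w,w',s)$. The vector $\frac12(-1,1,1)$ annihilates those with $s$ first, and $\frac12(1,-1,1)$ annihilates those with $s$ second.

Only $(w,w',s)$ and $(w',w,s)$ remain, each with coefficient one. The first gives $\mathbf w^{A\cup\{a\}}-\mathbf w^A$. The second gives the same tensor with $w$ and $w'$ exchanged. Applying $\mathcal B$ yields $2(\Theta_{A\cup\{a\}}-\Theta_A)$. The operator we applied is a combination of the $D^\pi$ whose total coefficient mass is the product of the norms $\|b\|_1$, namely $18$. This proves the claim.

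*Step 3: telescoping.* Let $m\ge3$ and start from $A\in\mathcal C_B$. While $A\neq[m]$, remove an element outside $[m]$ if $|A|>m$, and otherwise add a missing element of $[m]$. This reaches $[m]$ in at most $p$ moves. All sizes stay in $[2,p-2]$, because $m+1\le p-2$.

By Step 2, $\Theta_{[m]}-\Theta_A$ has cost at most $9p$. Finally,

$$\Theta_{[m]}=\frac{\Sigma_B}{|\mathcal C_B|}+\frac1{|\mathcal C_B|}\sum_{A\in\mathcal C_B}\big(\Theta_{[m]}-\Theta_A\big)$$

has cost at most $\frac12+18m\le20m$. Listing the sets and words takes time $C^m$. The bound on $\mathbb EY_m$ follows from Lemmas 2 and 3 and from $\sqrt{(2m)!}\le2^mm!$. ∎

**Proof of Theorem 3.** The hypothesis on $L$ makes $C^Ke^{C\beta^2}/L$ smaller than $\eta/2$. By Lemma 1(a), it also gives $\|y-y'\|_8\le C$. We show by induction on $m$ that $\|\widehat G_m-G_m\|_{\mathrm{op}}\le\eta$ and that $\Phi_m$ has at most $L$ rows.

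*Estimation for $m=1$.* Put $\omega=(y-y')^2$. Then $\|\omega-\min(\omega,L^4)\|_2\le\|\omega^2\|_2/L^4\le CL^{-4}$. So truncation changes the left side of (3) by at most $CL^{-2}$ in operator norm.

For a unit vector $v$, the variable $\min(\omega,L^4)(\langle v,\bar x\rangle^2-2)$ has sub-exponential norm at most $CL^4$. Apply Bernstein's inequality on a $\frac14$-net of the sphere of size $9^d$. With $n\ge d+L$ pairs of examples, the operator-norm deviation is at most $CL^6\sqrt{(d+L)/n}$ with probability at least $1-2e^{-L}$. Take $n=dL^{16}$ and add the bias from Theorem 2.

*Estimation for $m\ge2$.* The matrix $\Psi_m$ has at most $L^2$ rows. They are orthonormal and independent of the fresh examples. Each entry of $\Psi_mY_m\Psi_m^\top$ is $\langle S,Y_m\rangle$ for a unit tensor $S$. By Lemma 2 and Hölder's inequality, its second moment is at most $C^mL^8$.

There are at most $L^4$ entries. By Markov's inequality, $L^{15}$ pairs give Frobenius deviation at most $1/L$, except with probability $C^m/L$. Add the bias from Theorem 2 and symmetrise. The total failure probability over all stages is below $0.01$.

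*Rank and time.* By (2) and Lemma 1(b), $\mathrm{tr}\,G_m\le\mathrm{tr}\,\Gamma_m\le e^{8\beta^2}$. By Weyl's inequality, the number of eigenvalues of $\widehat G_m$ above $2\eta$ is at most the number of eigenvalues of $G_m\succeq0$ above $\eta$. That number is at most $e^{8\beta^2}/\eta\le L$, which completes the induction.

Each $Y_m$ is the real part of a combination of at most $9^m\le L$ rank-one tensors. So (4) evaluates its compression in time $dL^C$ when $m\ge2$. The first stage costs $d^3L^C$.

*Accuracy.* Fix $k>m$. Put $J=I-U_mU_m^\top$ and $F=J\Psi_mT_k^{[m]}$. By (2),

$$FF^\top\preceq JG_mJ\preceq3\eta I .$$

The nuclear norm of $F$ is at most $e^{2\beta^2}$ by Lemma 1(b). The squared Frobenius norm is at most the operator norm times the nuclear norm, so

$$\|F\|^2\le e^{2\beta^2}\sqrt{3\eta}=(\delta/2K)^2 .$$

This is why the number of heads plays no role.

Let $P_m=\Phi_m^\top\Phi_m$ and $\epsilon_m=\|(I-P_m)T_k^{[m]}\|$. We have just shown that $\epsilon_1\le\delta/2K$. For $m\ge2$,

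$$I-P_m=(I-P_{m-1})\otimes I+P_{m-1}\otimes(I-P_1)+\Psi_m^\top J\Psi_m .$$

Since $T_k$ is symmetric, the middle term contributes at most $\epsilon_1$. Thus $\epsilon_m\le\epsilon_{m-1}+\epsilon_1+\delta/2K$, and $\epsilon_m\le(2m-1)\delta/2K\le\delta$. ∎

**Proof of Lemma 4.** Let $\bar g(x_1)=L\,(\mathbb E[f\mid x_1]-\mathbb Ef)$. Its normalised Hermite tensors are

$$\bar T_k=L\,\mathbb E\big[y\,(x_1+\mathrm i\gamma)^{\otimes k}\big]/\sqrt{k!}.$$

The orthogonal projection of $f-f_1$ onto sums of centred single-token functions is $\frac1L\sum_i(\bar g-g)(x_i)$. Hence

$$\|\bar T_k-T_k\|^2\le\|\bar g-g\|_2^2\le L\,\|f-f_1\|_2^2\le e^{C\beta^2}/L .$$

We have $\|y\|_4\le C\beta$. As in Lemma 2, each coordinate of the averaged vector has second moment at most $C^k\beta^2L^2\le L^3$. The mean squared deviation of the average is therefore at most $dL^2\cdot L^3/(dL^8)=L^{-3}$. By Markov's inequality, the deviation exceeds $1/L$ with probability at most $1/L$. The bias and the deviation are each at most $\delta/2$. ∎

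**Proof of Theorem 4.** Take $K=\lceil\log_2(16e^{8\beta^2}/\varepsilon^2)\rceil$ and $\delta=\varepsilon/(8\sqrt K)$. Then $2^Ke^{\beta^2}/\delta\le(e^{\beta^2}/\varepsilon)^C$, so Theorem 3 applies.

For each $k\le K$, apply Lemma 4 with $\Psi=\Phi_{k-1}\otimes I_d$, where $\Phi_0=1$. Let $\widehat T_k$ be $\Psi^\top$ times the resulting estimate, kept in this compressed form. Then $\|\widehat T_k-T_k\|\le2\delta$.

Define $\tilde g=\sum_{k=1}^K\langle\widehat T_k,\mathrm{He}_k\rangle/\sqrt{k!}$, which has mean zero. By Hermite orthogonality and Lemma 1(b),

$$\|\tilde g-g\|_2^2\le4K\delta^2+2^{-K}e^{8\beta^2}\le\varepsilon^2/8 .$$

To obtain a function that can be evaluated quickly, draw and store independent $\gamma_1,\dots,\gamma_{L^4}\sim\mathcal N(0,I_d)$. Set

$$\hat g(x)=L^{-4}\sum_{j=1}^{L^4}\sum_{k=1}^K\mathrm{Re}\,\big\langle\widehat T_k,(x+\mathrm i\gamma_j)^{\otimes k}\big\rangle/\sqrt{k!}.$$

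By (4), this takes time $dL^C$ to evaluate. Its mean over the $\gamma_j$ is $\tilde g(x)$. Wick's formula gives

$$\mathbb E_\gamma\|\hat g-\tilde g\|_2^2\le L^{-4}\sum_{k\le K}2^k\|\widehat T_k\|^2\le L^{-3}.$$

So $\|\hat g-\tilde g\|_2\le1/L$ with probability at least $1-1/L$.

Let $\hat b$ be the mean of $L^3$ fresh labels. Since $|\mathbb Ef-f_0|\le\|f-f_1\|_2$, Chebyshev's inequality gives $|\hat b-f_0|\le e^{C\beta^2}/L$ with probability at least $1-C/L$.

Output $\hat f(X)=\hat b+\frac1L\sum_i\hat g(x_i)$. The tokens are independent and $\tilde g-g$ is centred, so

$$\|\hat f-f\|_2\le\|f-f_1\|_2+|\hat b-f_0|+\|\hat g-\tilde g\|_2+\frac{\|\tilde g-g\|_2}{\sqrt L}\le\frac{e^{C\beta^2}}L+\frac{\varepsilon}{\sqrt{8L}}\le\frac\varepsilon{\sqrt L}.$$

The total failure probability is below $0.1$. ∎

**Proof of Theorem 5.** We use simultaneous diagonalisation (Leurgans et al., 1993), adapted to $2\times2$ Jordan blocks.

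We have $H\le1/\varepsilon$, and each of $1/\varepsilon$, $1/\Delta$, $\beta$ and $2^m$ is at most $R$. The choice of $m$ gives $m(1-\Delta)^{m-2}\le\varepsilon^2/8$. Put $v_h=w_h/\beta$ and

$$S_k=\frac{\sqrt{k!}}{\beta^{k-1}}\,T_k=\sum_h\partial_{u_h}(v^{\otimes k})\big|_{v=v_h}.$$

For $k\in\{2m,2m+1\}$ the prefactor is at most $R^C$.

Apply Theorem 3 with $K=2m+1$. Then apply Lemma 4 with $\Psi=\Phi_m\otimes\Phi_m$ and with $\Psi=\Phi_m\otimes\Phi_m\otimes I_d$. By symmetry of $T_k$, each compression loses at most $2\delta$. With $\delta$ a small enough power of $1/R$, we obtain $\widehat S_{2m}$ and $\widehat S_{2m+1}$ with errors at most $\kappa=R^{-C_1}$. The absolute constant $C_1$ is chosen last.

*Exact structure.* Let $a_h=v_h^{\otimes m}$ and $b_h=\partial_{u_h}(v^{\otimes m})|_{v_h}/(\sqrt m\|u_h\|)$. These two vectors are orthonormal, because $u_h\perp v_h$. Inner products between vectors of different heads are at most $m(1-\Delta)^{m-2}$ in absolute value. So $W=[a_1,b_1,\dots,a_H,b_H]$ has all singular values in $[\frac12,2]$.

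Write $S_{2m+1}(t)$ for the contraction of the last index with $t\in\mathbb R^d$. As $d^m\times d^m$ matrices,

$$S_{2m}=\sum_h\sqrt m\,\|u_h\|\,(a_hb_h^\top+b_ha_h^\top),$$

$$S_{2m+1}(t)=\sum_h\Big[\sqrt m\,\|u_h\|\langle v_h,t\rangle(a_hb_h^\top+b_ha_h^\top)+\langle u_h,t\rangle a_ha_h^\top\Big].$$

With $+$ denoting the pseudo-inverse, it follows that

$$A(t):=S_{2m+1}(t)\,S_{2m}^+=W\bigoplus_h\begin{pmatrix}\langle v_h,t\rangle&\langle u_h,t\rangle/(\sqrt m\|u_h\|)\\0&\langle v_h,t\rangle\end{pmatrix}W^+ .$$

Let $\Pi_h$ be the matrix of the same form with the identity in block $h$ and zero in the other blocks. Then the $i$th coordinate of $v_h$ is $\frac12\mathrm{tr}(A(\mathbf e_i)\Pi_h)$.

*Perturbation.* The nonzero singular values of $S_{2m}$ are at least $\varepsilon/4$. Discarding the singular values of $\widehat S_{2m}$ below $\varepsilon/8$ therefore leaves rank exactly $2H$, which reveals $H$. Define $\widehat A(t)$ from this truncation and $\widehat S_{2m+1}$.

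For matrices $M,M'$ of equal rank, $\|M^+-M'^+\|_{\mathrm{op}}\le2\|M^+\|_{\mathrm{op}}\|M'^+\|_{\mathrm{op}}\|M-M'\|_{\mathrm{op}}$ (Wedin, 1973). Hence

$$\sum_i\|\widehat A(\mathbf e_i)-A(\mathbf e_i)\|^2\le R^C\kappa^2,\qquad\sum_i\|A(\mathbf e_i)\|^2\le R^C. \tag{6}$$

Draw $t\sim\mathcal N(0,I_d)$, and note that $\|v_h-v_{h'}\|^2\ge2\Delta$. By Gaussian anticoncentration and Markov's inequality, with probability at least $0.95$:

- the numbers $0,\langle v_1,t\rangle,\dots,\langle v_H,t\rangle$ are pairwise at least $\varrho=c\,\varepsilon^2\sqrt\Delta$ apart, for an absolute constant $c>0$;
- the entries of all blocks of $A(t)$ are at most $C/\varepsilon$ in absolute value;
- $\|\widehat A(t)-A(t)\|\le R^C\kappa$.

At distance at least $\varrho/10$ from those numbers, the block form bounds the resolvent of $A(t)$ by $R^C$. For large $C_1$, every eigenvalue of $\widehat A(t)$ thus lies within $\varrho/10$ of one of them, and the clusters can be identified.

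Integrate the resolvents on the circle of radius $\varrho/3$ about $\langle v_h,t\rangle$. This shows that the spectral projector $\widehat\Pi_h$ of that cluster is within $R^C\kappa$ of $\Pi_h$ in operator norm. Both have rank two, so a bound of the same form holds in Frobenius norm. By (6), the vector $\hat v_h$ with coordinates $\frac12\mathrm{tr}(\widehat A(\mathbf e_i)\widehat\Pi_h)$ is within $R^C\kappa$ of $v_h$. Set $\hat w_h=\beta\hat v_h$.

*Values.* Contract $2m$ indices of $S_{2m+1}$ with $v_h$. Head $h$ contributes exactly $u_h$. The other heads together contribute a vector of norm at most $(2m+1)(1-\Delta)^{2m-1}\le\varepsilon^2/2$. Using $\widehat S_{2m+1}$ and $\hat v_h$ in this contraction adds an error of at most $R^C\kappa$.

For large $C_1$, all errors are at most $\varepsilon^2$. Every estimated matrix acts on the range of $\Phi_m^\top$, which has dimension at most $L$, so the computation stays within the stated time. ∎
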